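# Novelty Detection Is a Minimal Oracle for Reinforcement Learning with Resets

Claude

*Autonomous unpublished manuscript*

## Abstract

Some of the most successful exploration methods store unfamiliar observations and later reset the simulator to them. We ask which learning problem an agent with resets must be able to solve. We study reward maximization in Block Markov decision processes, where the latent state at each level is determined by an unknown decoder from a class $\Phi$. The weakest oracle previously known to suffice is regression with noisy labels. We replace it by *novelty detection*: given unlabeled samples from two distributions, flag the observations from the second whose latent state never occurs under the first. For every $\Phi$, we give a polynomial-time algorithm that finds a near-optimal policy using only this oracle. Conversely, every polynomial-time algorithm for finding near-optimal policies yields a polynomial-time novelty detector with polynomial advice. The two problems are therefore equivalent for non-uniform algorithms. Under standard cryptographic assumptions, they lie strictly between noiseless classification and noisy regression, and they can be easy when reward-free exploration with resets is hard.

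## 1 Introduction

An agent in reinforcement learning (RL) has to find the rewarding parts of its environment before it can learn how to act there. When observations are images or text, it may never see the same observation twice. It then needs a learned model to tell whether it has reached a new situation or a new view of an old one.

Practitioners often train a model for exactly this purpose and steer the agent toward the observations it finds unfamiliar (Fu et al., 2017; Burda et al., 2019). In a simulator, the agent can also save such observations and restart from them. Go-Explore (Ecoffet et al., 2021) solves hard exploration benchmarks by maintaining an archive of saved states. These successes suggest that recognizing what is new may be the only learning ability required. This leads to the following question:

> *With resets, is detecting novelty computationally **necessary and sufficient** for finding a near-optimal policy?*

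The standard model for such questions is the Block Markov decision process, or Block MDP (Du et al., 2019). Efficient algorithms for it call a learning oracle for the decoder class. Golowich et al. (2024a) asked for a *minimal* oracle, meaning one that is both necessary and sufficient. Rohatgi and Foster (2025) found one for reward-free exploration without resets. With resets, they showed that regression with noisy labels suffices for reward-free exploration, and hence for reward maximization, while only a noiseless version was shown to be necessary. For reward maximization over general horizons, no minimal oracle was known.

**Our Contributions.** We determine the minimal oracle for reward maximization with resets. It is neither of the two earlier candidates.

- For every decoder class, RL with resets reduces in polynomial time to novelty detection (Theorem 1). No condition is placed on the latent dynamics.
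- For every decoder class, an efficient algorithm for RL with resets gives an efficient novelty detector (Theorem 2). This direction uses polynomial advice, and it uses the fact that different levels may have different decoders from the class.
- Under variants of the Learning Parity with Noise (LPN) assumption, noisy regression is not necessary and noiseless classification is not sufficient (Theorem 3). In particular, our oracle is strictly weaker than that of Rohatgi and Foster. For parity decoders, reward maximization with resets takes polynomial time, although reward-free exploration with resets is hard.

**Main Challenge and Our Technique.** A novelty detector promises to flag only states whose reference probability is exactly zero. Under stochastic dynamics there may be no such states. The detector may also raise false alarms on states that are merely rare.

We handle the first difficulty by noting that a detector with $n$ samples cannot distinguish probability zero from probability far below $1/n$. If it raises no alarm, every significant state must have inverse-polynomial reference probability. A loss of this size would be fatal if it were multiplied across levels. With resets it is not multiplied, because one stored observation lets us return to a state with certainty. For the second difficulty, we add the distribution that caused an alarm to the reference mixture and retrain. Each alarm confirms a new latent state, so there are few of them. This way of counting retraining rounds is from Feng et al. (2020).

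For the converse, we cannot place noisy labels in the rewards, since resets would average the noise away. We instead build a combination lock in which a correct action is signaled only by the appearance of novel observations. An efficient agent must notice this signal at some level. Simulating the earlier levels requires knowing which of their observations are novel. A minimax argument shows that one short list of examples can serve for all instances. This gives a weak detector, which we then boost.

## 2 Related Work

Block MDPs can be learned from polynomially many episodes if computation is ignored (Jiang et al., 2017). Oracle-efficient methods use cost-sensitive classification or regression on pairs of observations, among other primitives (Dann et al., 2018; Misra et al., 2020; Mhammedi et al., 2023). Feng et al. (2020) use an unsupervised oracle that recovers the decoder up to a permutation. That oracle requires clusterable emissions, whereas ours exists statistically for every finite class.

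Mhammedi et al. (2024) give an algorithm with resets that stores core sets of observations and calls an optimization oracle over value functions. Li (2026) studies the sample complexity of a different form of reset.

The closest work is Rohatgi and Foster (2025). Their algorithm uses resets and noisy regression to compute policies that reach every latent state with nearly maximal probability. Theorem 3 shows that this intermediate goal can be intractable when reward maximization is easy. Without resets, noisy regression is necessary for reward maximization (Golowich et al., 2024b), and there is cryptographic evidence that it is insufficient (Golowich et al., 2024a).

Our oracle is a latent-state form of semi-supervised novelty detection (Blanchard et al., 2010). For two latent states it is equivalent to PAC learning with one-sided noise (Blum and Kalai, 1998), as we show in Appendix B. A related one-sided problem, reliable learning, characterizes classification with abstention under covariate shift (Kalai and Kanade, 2021).

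## 3 Preliminaries

**Notations.** Observations lie in $\mathcal X=\{0,1\}^d$. The latent space $\mathcal S$ has size $S$, and the action set is $[A]=\{1,\dots,A\}$. A decoder class $\Phi$ is a set of maps $\mathcal X\to\mathcal S$, given for each $d$. We identify a Boolean circuit with the set on which it outputs 1.

One parameter $\varepsilon\le 1/4$ serves as both accuracy and failure probability. We take $1/\varepsilon$ to be an integer. An algorithm is *efficient* if it runs in time polynomial in $d$, $S$, $1/\varepsilon$ and, where relevant, $A$ and the horizon $H$. It is *efficient with advice* if it also receives a polynomial-length string that depends on these parameters but not on the instance. Subroutines are clocked, so they return some output within their time bound even when their input violates its promise.

**Block Markov Decision Process.** A Block MDP over $\Phi$ has levels $h\in[H]$. Level $h$ has an unknown decoder $\phi_h\in\Phi$ and unknown emission distributions $q_h(\cdot\mid s)$ supported on $\phi_h^{-1}(s)$. Emissions of unreachable states need not be specified.

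The state $s_1$ is drawn from an initial distribution. At level $h$ the agent sees $x_h\sim q_h(\cdot\mid s_h)$ and takes an action $a_h$. It receives a reward in $[0,1]$ and, if $h<H$, moves to a state $s_{h+1}$. The laws of the reward and of $s_{h+1}$ depend only on $(h,s_h,a_h)$. For a mixture $D$ of emission distributions, $D[s]$ denotes its weight on state $s$.

**Resets.** The agent can make two kinds of queries. It can ask for a fresh initial observation. It can also submit $(h,x,a)$, where $x$ was previously seen at level $h$, and receive a fresh reward and next observation from the state $\phi_h(x)$ under action $a$.

**Policy.** A policy $\pi$ is a possibly randomized circuit that maps a level and an observation to an action. It is executed without resets. Its value $V^\pi$ is its expected total reward, and $V^*$ is the optimal value. An algorithm *solves RL with resets for $\Phi$* if, on every Block MDP over $\Phi$, it outputs $\pi$ with $V^\pi\ge V^*-\varepsilon$ with probability at least $1-\varepsilon$.

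## 4 Reinforcement Learning through Novelty Detection

### 4.1 Novelty Detection Oracle

A *$\Phi$-pair* consists of two mixtures of the same emissions,
$$D_0=\sum_s D_0[s]\,q(\cdot\mid s),\qquad D_1=\sum_s D_1[s]\,q(\cdot\mid s),$$
where $q(\cdot\mid s)$ is supported on $\phi^{-1}(s)$ for some $\phi\in\Phi$. We call $D_0$ the *reference*. A state $s$ is *novel* if $D_0[s]=0$. We write $N$ for the set of observations that $\phi$ maps to novel states.

**Definition 1 (Novelty Detection Oracle $\mathcal{NDO}$).** The oracle receives $\varepsilon$ and $n(\varepsilon)$ independent samples from each member of a $\Phi$-pair. It returns a circuit $R$ such that, with probability at least $1-\varepsilon$,
$$D_0(R)\le\varepsilon\qquad\text{and}\qquad D_1(N\setminus R)\le\varepsilon .$$
Both $n(\varepsilon)\ge1$ and the size of $R$ are polynomial in $d$, $S$ and $1/\varepsilon$.

The oracle need not decode states or estimate how their frequencies have changed. If no state is novel, the empty set is a valid answer, however different $D_0$ and $D_1$ are.

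We compare it with two supervised problems. Both provide independent pairs $(x,y)$ with $y\in\{0,1\}$ and $\mathbb E[y\mid x]=f(\phi(x))$. The decoder $\phi\in\Phi$, the function $f$ and the law of $x$ are arbitrary and unknown.

- In *noisy regression*, $f$ takes values in $[0,1]$, and the goal is to estimate $f\circ\phi$ with mean squared error at most $\varepsilon$. This is the one-context regression of Rohatgi and Foster (2025).
- In *noiseless classification*, $f$ takes values in $\{0,1\}$, and the goal is classification error at most $\varepsilon$.

### 4.2 The Algorithm

A *level-$h$ sampler* is a distribution of level-$h$ observations that can be sampled with one query. At level 1 this is the initial distribution. At later levels it is the next-observation distribution of a stored observation and an action. Any two mixtures of level-$h$ samplers form a $\Phi$-pair.

We use the parameters
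$$\beta=\frac{\varepsilon}{2H^3S},\quad \sigma=\frac{\beta}{4S},\quad \lambda=\frac{\sigma^2}{S+1},\quad \kappa=\frac{\lambda}{8\,n(\lambda/8)},\quad K=\Big\lceil\frac1\kappa\ln\frac{8HS}{\varepsilon}\Big\rceil,$$
$$n_{\rm test}=\Big\lceil\frac{8}{\lambda^2}\ln\frac{32H(S+1)KA}{\varepsilon}\Big\rceil,\quad \xi=\frac{\varepsilon^2\beta}{24H^2A^2K},\quad m=\Big\lceil\frac{2n(\xi)+8\ln(1/\xi)}{\xi}\Big\rceil .$$
Each is defined from earlier ones. All of them and their reciprocals are polynomially bounded.

**Algorithm 1: RL with resets.**

1. Let $\mathcal L_1$ contain the initial distribution.
2. For $h=1,\dots,H-1$, set $C_h\leftarrow\texttt{Archive}(\mathcal L_h)$. Let $\mathcal L_{h+1}$ list the samplers $(h,x,a)$ for $x\in C_h$ and $a\in[A]$.
3. For $h=H,\dots,1$:
   - For each action $a$, draw $m$ observations $x$ from the uniform mixture $\bar D_h$ of $\mathcal L_h$. From each $x$, run $(m/\xi)^2$ rollouts that play $a$ and then $\hat\pi_{h+1},\dots,\hat\pi_H$. Let $\hat y$ be their mean return divided by $H$.
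   - Let $\hat F_{h,a}$ be the output of $\texttt{Fit}$ on the $m$ pairs $(x,\hat y)$ collected for $a$.
   - Set $\hat\pi_h(x)=\arg\max_a\hat F_{h,a}(x)$.
4. Output $\hat\pi$.

**Algorithm 2: $\texttt{Archive}(\mathcal L)$.**

1. Initialize a list $\Lambda$ with any one sampler from $\mathcal L$.
2. Repeat for $S+1$ rounds:
   - Let $D_\Lambda$ be the uniform mixture of $\Lambda$.
   - For each $\nu\in\mathcal L$, call $\mathcal{NDO}$ on $(D_\Lambda,\nu)$ with accuracy $\lambda/8$ to get $R$. Estimate $D_\Lambda(R)$ and $\nu(R)$ from $n_{\rm test}$ fresh samples each. Say that $\nu$ *raises an alarm* if the first estimate is at most $\lambda/2$ and the second is at least $\beta/2$.
   - If there is no alarm, return $K$ fresh samples from $D_\Lambda$. Otherwise append to $\Lambda$ one sampler that raised an alarm.
3. Abort.

**Algorithm 3: $\texttt{Fit}\big((x_i,\hat y_i)_{i\le m}\big)$.**

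1. Draw $\tau$ uniformly from $[0,1)$ and set $t_j=(j-1+\tau)\xi$ for $j\in[1/\xi]$.
2. For each $j$, give $x_i$ the label $\mathbf 1\{\hat y_i>t_j\}$.
   - If some label occurs fewer than $n(\xi)$ times, let $R_j$ be the constant function equal to the other label.
   - Otherwise let $R_j$ be the output of $\mathcal{NDO}$ with accuracy $\xi$ on the first $n(\xi)$ points of each label. Label 0 is the reference.
3. Return $\hat F=\xi\sum_jR_j$.

Step 2 of Algorithm 1 explores without looking at rewards. It compresses up to $KA$ samplers back to $K$ stored observations, so the archive does not grow with the level.

Step 3 is policy search by dynamic programming (Bagnell et al., 2003). Resets make its targets nearly noiseless, and random thresholds turn them into labels that are exactly correct with high probability. Reducing regression to thresholds is a standard device (Langford et al., 2006), and Mhammedi et al. (2024) also round values randomly in the reset model.

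We can now state our main results.

**Theorem 1 (Sufficiency).** *For every class $\Phi$, Algorithm 1 with an $\mathcal{NDO}$ for $\Phi$ solves RL with resets for $\Phi$. Its running time, number of queries and number of oracle calls are $\mathrm{poly}(d,S,A,H,1/\varepsilon)$.*

**Theorem 2 (Necessity).** *For every class $\Phi$, if an efficient algorithm, with or without advice, solves RL with resets for $\Phi$, then an $\mathcal{NDO}$ for $\Phi$ can be implemented efficiently with advice.*

**Corollary 1.** *RL with resets for $\Phi$ is solvable efficiently with advice if and only if novelty detection for $\Phi$ is.*

The proofs are in Appendix A. Theorem 1 includes the model of Rohatgi and Foster (2025), in which all levels share one decoder. Theorem 2 applies in that model to algorithms for the class of maps $(h,x)\mapsto\phi_h(x)$ with each $\phi_h\in\Phi$.

## 5 Separations

An algorithm for noisy regression gives one for novelty detection (Appendix B). An algorithm for novelty detection gives one for noiseless classification (Lemma 2). We show that neither implication reverses, using two standard assumptions.

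- **LPN** (see Blum et al., 2003). No polynomial-time algorithm recovers $w\in\mathbb F_2^k$ with constant probability from samples $(u,\langle w,u\rangle+e)$, where $u$ is uniform and $e\sim\mathrm{Bernoulli}(1/4)$.
- **Large-field LPN** (see Ishai et al., 2009; Jain et al., 2021). Let $p$ be a $k$-bit prime and let $w$ be uniform in $\mathbb F_p^k$. Consider samples $(u,\langle w,u\rangle+e)$, where $u$ is uniform and $e$ is zero with probability $1/2$ and uniform otherwise. No polynomial-size circuits distinguish polynomially many such samples from uniform ones with constant advantage.

**Theorem 3.**

1. *Let $\Phi$ be the class of parities on $\mathbb F_2^d$. RL with resets for $\Phi$ has an efficient algorithm. Under LPN, there is no efficient algorithm for noisy regression, for RL without resets, or for reward-free exploration with resets.*
2. *Let $\Phi$ consist of the maps $(u,v)\mapsto\mathbf 1\{v=\langle w,u\rangle\}$ on $\mathbb F_p^{k+1}$. Noiseless classification for $\Phi$ has an efficient algorithm. Under large-field LPN, RL with resets for $\Phi$ does not.*

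Here reward-free exploration is defined as in Rohatgi and Foster (2025). The output is a list of policies such that, for every level and state, some listed policy reaches that state with probability within $\varepsilon$ of the maximum. The proof is in Appendix C.

## 6 Conclusion

For non-uniform algorithms, reward maximization with resets in Block MDPs is equivalent to novelty detection for the decoder class. We have not tried to optimize the polynomials. We do not know whether Theorem 2 holds without advice, or for an arbitrary class when all levels must share a decoder. Our results do not identify a minimal oracle for reward maximization without resets.

## Broader Impact

This work is theoretical. It may help in choosing the learning component of simulator-based RL systems, and we foresee no direct harm from it.

## A Proofs for the Main Results

The proof of Theorem 1 has two parts. Lemma 1 shows that the archives contain every state that matters, and Lemma 2 shows that action values can be fitted on those states. For Theorem 2, Lemma 3 shows that an efficient agent must react to novel observations. Proposition 1 turns this reaction into a weak detector that works on every instance, and Lemma 4 boosts it.

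### A.1 Sufficiency

Call a state $s$ *significant* for a list $\mathcal L$ of samplers if $\nu[s]\ge\beta$ for some $\nu\in\mathcal L$.

**Lemma 1.** *Let $\mathcal L$ be a list of at most $KA$ level-$h$ samplers. With probability at least $1-3\varepsilon/(8H)$, $\texttt{Archive}(\mathcal L)$ returns a list containing an observation from every significant state.*

*Proof.* There are at most $2(S+1)KA$ estimates. By Hoeffding's inequality, each has error greater than $\lambda/4$ with probability at most $2\exp(-n_{\rm test}\lambda^2/8)$. So all are accurate to within $\lambda/4$, except with probability $\varepsilon/(8H)$.

We first show that the routine does not abort when the estimates are accurate. Call $s$ *confirmed* if $\nu'[s]\ge\sigma$ for some $\nu'\in\Lambda$. If $\nu$ raises an alarm with the set $R$, then
$$D_\Lambda(R)\le 3\lambda/4,\qquad \nu(R)\ge\beta/2-\lambda/4\ge\beta/4 .$$
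Hence some state $s$ has $\nu[s]\,q_h(R\mid s)\ge\sigma$, and both factors are at least $\sigma$. If $s$ were already confirmed, then $|\Lambda|\le S+1$ would give
$$D_\Lambda(R)\ge\frac{\sigma}{S+1}\,q_h(R\mid s)\ge\lambda,$$
a contradiction. Appending $\nu$ therefore confirms a new state. At most $S$ rounds have an alarm.

Next, suppose that at the start of a round there are $\nu\in\mathcal L$ and $s$ with
$$\nu[s]\ge\beta\qquad\text{and}\qquad D_\Lambda[s]\le\kappa. \tag{1}$$
Fix one such choice before the samples of the round are drawn. Let $D'$ be $D_\Lambda$ conditioned on the state being different from $s$. Then $(D',\nu)$ is a $\Phi$-pair in which $s$ is novel, and $D'$ is within total variation distance $\kappa$ of $D_\Lambda$.

The oracle's input is thus within distance $n(\lambda/8)\,\kappa=\lambda/8$ of an input drawn from $(D',\nu)$. So with probability at least $1-\lambda/4$, its output satisfies $D'(R)\le\lambda/8$ and $\nu(R)\ge\beta-\lambda/8$. In that case $D_\Lambda(R)\le\lambda/8+\kappa\le\lambda/4$, and accurate estimates make $\nu$ raise an alarm. Summed over the rounds, this failure probability is at most $(S+1)\lambda/4\le\varepsilon/(8H)$.

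Outside these two failure events, the routine returns in a round where (1) has no solution. Every significant state then has $D_\Lambda[s]>\kappa$. The $K$ returned samples miss one of them with probability at most $Se^{-\kappa K}\le\varepsilon/(8H)$. ∎

**Lemma 2.** *Let $x\sim D$ and $\phi\in\Phi$.*

*(a) If Step 2 of $\texttt{Fit}$ is applied to $m$ independent points whose binary labels are a function of $\phi(x)$, its output has expected classification error at most $4\xi$.*

*(b) Let $F=f\circ\phi$ with $f:\mathcal S\to[0,1]$. If $\texttt{Fit}$ receives $m$ independent copies of $(x,\hat y)$ with $\hat y\in[0,1]$ and $\mathbb E|\hat y-F(x)|\le\xi/m$, then $\mathbb E\,\mathbb E_{x\sim D}|\hat F(x)-F(x)|\le6\xi$.*

*Proof.* (a) Consider a label of probability $p$. If it occurs fewer than $n(\xi)$ times, the output has error $p$. When $p\ge\xi$, a Chernoff bound shows that this happens with probability at most $e^{-m\xi/8}\le\xi$. So each of the two constant outputs contributes at most $\xi$ to the expected error.

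Otherwise the oracle receives independent samples from the two class-conditional laws. These form a $\Phi$-pair with $D_1(N)=1$. The error is then at most $\xi$, except with probability $\xi$. The total is at most $4\xi$.

(b) Let $b_j(x)=\mathbf 1\{F(x)>t_j\}$, which is a function of $\phi(x)$. For every $x$ we have $|\xi\sum_jb_j(x)-F(x)|\le\xi$.

If $j$ is uniform, then $t_j$ is uniform on $[0,1)$. The label given to $x_i$ therefore differs from $b_j(x_i)$ with probability $\mathbb E|\hat y-F(x)|\le\xi/m$. So the run for $j$ coincides with a run on the labels $b_j(x_i)$, except with probability $\xi$. By (a), the expectation of $D(R_j\ne b_j)$, averaged over $j$, is at most $5\xi$. The triangle inequality gives the claim. ∎

**Proof of Theorem 1.** Let $G_h$ be the set of significant states for $\mathcal L_h$. By Lemma 1, with probability at least $1-3\varepsilon/8$, each archive $C_h$ contains an observation from every state in $G_h$. Fix archives with this property.

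Suppose that $s_h\in G_h$ and $h<H$. For every action, the law of the next observation is one of the samplers in $\mathcal L_{h+1}$. So $s_{h+1}\notin G_{h+1}$ with conditional probability at most $S\beta$. Likewise $s_1\notin G_1$ with probability at most $S\beta$. Under every policy, therefore,
$$\Pr[s_h\notin G_h]\le HS\beta. \tag{2}$$
Since $|\mathcal L_h|\le KA$, we also have
$$\bar D_h[s]\ge\beta/(KA)\qquad\text{for all }s\in G_h. \tag{3}$$

Let $Q_h(s,a)$ be the expected return from playing $a$ in state $s$ at level $h$ and then following $\hat\pi$. It depends on the current observation only through $s$. Define
$$e_{h,a}(x)=\big|\hat F_{h,a}(x)-Q_h(\phi_h(x),a)/H\big| .$$
Given $\hat\pi_{h+1},\dots,\hat\pi_H$ and $x$, the target $\hat y$ has mean $Q_h(\phi_h(x),a)/H$ and standard deviation at most $\xi/m$. Lemma 2(b) gives $\mathbb E\,\mathbb E_{\bar D_h}[e_{h,a}]\le6\xi$.

Let $\pi^*$ be an optimal policy. The performance difference identity (Kakade and Langford, 2002) states that
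$$V^*-V^{\hat\pi}=\sum_{h=1}^H\mathbb E^{\pi^*}\big[Q_h(s_h,a_h)-Q_h(s_h,\hat\pi_h(x_h))\big].$$
The bracket is at most $H$. Because $\hat\pi_h$ is greedy, it is also at most $H\sum_ae_{h,a}(x_h)$. We use the first bound and (2) when $s_h\notin G_h$. We use the second bound and (3) when $s_h\in G_h$, noting that $x_h\sim q_h(\cdot\mid s_h)$ under every policy. This gives
$$V^*-V^{\hat\pi}\le H^3S\beta+\frac{HKA}{\beta}\sum_{h,a}\mathbb E_{\bar D_h}[e_{h,a}] .$$

The first term equals $\varepsilon/2$. The second has expectation at most $6H^2A^2K\xi/\beta=\varepsilon^2/4$, so it exceeds $\varepsilon/2$ with probability at most $\varepsilon/2$. The total failure probability is less than $\varepsilon$. All loop lengths, sample sizes and circuit sizes are polynomial. ∎

### A.2 Necessity

Suppose that an algorithm solves RL with resets for $\Phi$ in time $(dSAH/\varepsilon)^c$, for an integer constant $c\ge1$. Fix $\rho\le1/4$ with $1/\rho$ an integer. Call a $\Phi$-pair *$\rho$-novel* if $D_1(N)\ge\rho$. Set
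$$H=2c,\qquad A=32\,dSH\rho^{-H},\qquad T=A^H/4 .$$
Since $c$ is constant, $A$ and $T$ are polynomial in $d$, $S$ and $1/\rho$.

Let $\mathscr A$ be the procedure that runs the algorithm with accuracy $\rho^H/4$ and then executes the returned policy for $4\rho^{-H}$ episodes. Each of these two stages makes at most $(A^2/8)^c$ queries. So $\mathscr A$ makes at most $T$ queries.

**The lock.** Let $I_h=(D_0^h,D_1^h)$, $h\in[H]$, be $\rho$-novel pairs, and let $\theta$ be uniform in $[A]^H$. Level $h$ uses the decoder and emissions of $I_h$. Call a level-$h$ observation novel if its state is novel in $I_h$.

- The initial observation is drawn from $D_1^1$.
- For $h<H$, the query $(h,x,a)$ returns a draw from $D_1^{h+1}$ if $x$ is novel and $a=\theta_h$. Otherwise it returns a draw from $D_0^{h+1}$.
- The query $(H,x,a)$ has reward 1 if $x$ is novel and $a=\theta_H$. All other rewards are 0.

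For each $\theta$ this is a Block MDP over $\Phi$, and playing $\theta$ has value at least $\rho^H$.

We give each observation an *address* when it first appears at a level. Level-1 observations have the empty address. An observation first returned by $(h,x,a)$ has the address of $x$ followed by $a$. A query $(H,x,a)$ is a *hit* if the address of $x$ followed by $a$ equals $\theta$. Hits can be recognized from $\theta$ and the transcript, without any decoder.

For $0\le k\le H$, let $\mathcal E_k$ be the following environment. Observations at levels up to $k$ are generated as in the lock. Observations at each level $h>k$ are always drawn from $D_0^h$. All rewards are 0. Let $p_k$ be the probability that $\mathscr A$ makes a hit in $\mathcal E_k$.

**Lemma 3.** *For all $\rho$-novel pairs $I_1,\dots,I_H$, we have $p_H-p_0\ge1/4$.*

*Proof.* In $\mathcal E_0$ the transcript is independent of $\theta$, and each query is a hit for at most one value of $\theta$. So $p_0\le T/A^H=1/4$.

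In the lock, the returned policy has value at least $3\rho^H/4$ with probability at least $3/4$. So $\mathscr A$ makes a rewarded query with probability at least $\frac34(1-e^{-3})\ge\frac12$.

A novel observation at level $h+1$ can only be returned by a query $(h,x,\theta_h)$ with $x$ novel. By induction, every novel observation at level $h$ has address $(\theta_1,\dots,\theta_{h-1})$. Hence every rewarded query is a hit. The runs in the lock and in $\mathcal E_H$ can be coupled to agree until the first rewarded query has been submitted. Therefore $p_H\ge1/2$. ∎

The next proof combines a hybrid argument (Goldwasser and Micali, 1984) with minimax and sampling, as used by Lipton and Young (1994) and Impagliazzo (1995).

**Proposition 1.** *Let $\gamma=1/(8HT)$. There is a procedure $\mathscr W$, with time and advice $\mathrm{poly}(d,S,1/\rho)$, that takes $T$ samples from each member of a pair and outputs a Boolean circuit $g$. On every $\rho$-novel pair,*
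$$\mathbb E\big[D_1(g)-D_0(g)\big]\ge\gamma .$$

*Proof.* A *template* $w$ consists of:

- indices $k\in[H]$ and $i\in[T]$, a string $\theta\in[A]^H$, and the coins of $\mathscr A$;
- for each $h\ne k$, two lists of $T$ observations, with each observation marked as novel or not. The lists stand for draws from $D_0^h$ and $D_1^h$.

Templates have polynomial length, and there are finitely many of them.

Let $\Sigma=(\Sigma_0,\Sigma_1)$ be two further lists of $T$ observations. We define $g_{w,\Sigma}(x)$ by simulating $\mathscr A$ in $\mathcal E_k$, using each list entry at most once. Draws at levels $h\neq k$ come from the lists in $w$. Draws from $D_0^k$ come from $\Sigma_0$. The $t$-th draw that $\mathcal E_k$ would make from $D_1^k$ is

- taken from $\Sigma_1$ if $t<i$;
- equal to $x$ if $t=i$;
- taken from $\Sigma_0$ if $t>i$.

The output is 1 if there is a hit and 0 otherwise. In $\mathcal E_k$, the answer to a query at level $k$ or later does not depend on whether the submitted observation is novel. So the simulation needs no marks for $\Sigma$ or $x$, and $g_{w,\Sigma}$ is a polynomial-size circuit.

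For a pair $I=(D_0,D_1)$, define
$$\Delta(w,I)=\mathbb E_{\Sigma\sim D_0^{\otimes T}\times D_1^{\otimes T}}\big[D_1(g_{w,\Sigma})-D_0(g_{w,\Sigma})\big].$$

*Step 1: a template for each prior.* Fix $\rho$-novel pairs $I_1,\dots,I_H$ and an index $k$. Draw $i$, $\theta$ and the coins uniformly, and draw correctly marked lists from $I_h$ for $h\ne k$.

Let $r_t$ be the probability of a hit when the first $t$ draws from $D_1^k$ in $\mathcal E_k$ are kept and the later ones are replaced by draws from $D_0^k$. Then $r_T=p_k$ and $r_0=p_{k-1}$. Given $i$, the expectation of $\Delta(w,I_k)$ is $r_i-r_{i-1}$. Averaging over $i$ and over a uniform $k$, Lemma 3 gives
$$\mathbb E\,\Delta(w,I_k)=\frac{p_H-p_0}{HT}\ge2\gamma .$$

Now let $\mathcal P$ be any finitely supported distribution on $\rho$-novel pairs, and draw $I_1,\dots,I_H$ independently from $\mathcal P$. Then $I_k$ has law $\mathcal P$ and is independent of $w$. So some template satisfies $\mathbb E_{I\sim\mathcal P}\,\Delta(w,I)\ge2\gamma$.

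*Step 2: one distribution for all pairs.* Consider the vectors $(\Delta(w,I))_w$ as $I$ ranges over the $\rho$-novel pairs. By Step 1, their convex hull is disjoint from the open convex set $\{v: v_w<2\gamma\text{ for all }w\}$. A separating hyperplane has a nonzero normal with nonnegative entries. Normalizing it gives a distribution $\omega$ on templates such that
$$\mathbb E_{w\sim\omega}\,\Delta(w,I)\ge2\gamma\qquad\text{for every $\rho$-novel }I .$$

*Step 3: a short list.* The input $(\Sigma,x)$ has $b=(2T+1)d$ bits. Draw $L=2(b+1)/\gamma^2$ templates independently from $\omega$. By Hoeffding's inequality and a union bound, the probability that
$$\Big|\frac1L\sum_{l=1}^Lg_{w_l,\Sigma}(x)-\mathbb E_{w\sim\omega}\,g_{w,\Sigma}(x)\Big|>\frac\gamma2\quad\text{for some }(\Sigma,x)$$
is at most $2^{b+1}e^{-(b+1)}<1$. Fix a list for which this event fails. Then $\frac1L\sum_l\Delta(w_l,I)\ge\gamma$ for every $\rho$-novel $I$.

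The advice is this list, together with any advice used by the RL algorithm. On samples $\Sigma$, the procedure $\mathscr W$ outputs $g_{w_l,\Sigma}$ for a uniform $l$. ∎

We boost with a branching program (Mansour and McAllester, 2002; Kalai and Servedio, 2005), in the level-set form of Globus-Harris et al. (2023). Such a booster only restricts to subsets of $\mathcal X$, which preserves $\Phi$-pairs. Indeed, if $E\subseteq\mathcal X$ has positive probability under $D_0$ and $D_1$, then $D_0(\cdot\mid E)$ and $D_1(\cdot\mid E)$ are mixtures of the emissions conditioned on $E$. Novel states remain novel.

**Lemma 4.** *Using $\mathscr W$, one can compute in time $\mathrm{poly}(d,S,1/\rho)$, from samples of any $\Phi$-pair, a circuit $R$ with*
$$\mathbb E\,D_0(R)\le6\rho\qquad\text{and}\qquad\mathbb E\,D_1(N\setminus R)\le6\rho .$$

*Proof.* Let $P$ be the law of $(x,y)$, where $y$ is a fair bit and $x\sim D_y$. Norms are taken in $L^2(P)$. For a function $U$ on $\mathcal X$, call its level sets *cells*. Let $\eta_U(x)$ be the mean of $y$ on the cell containing $x$, and let $\Psi(U)=\|\eta_U\|^2\in[0,1]$. Set
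$$J=\big\lceil 8/(\rho^3\gamma^2)\big\rceil,\qquad B=16\,T(J+1)^2/\rho^2 .$$
Start with a constant function $U_1$. For $j=1,\dots,J$, perform two steps, each with $B$ fresh samples from $P$.

- *Calibrate.* Let $Z_j(x)$ be the empirical mean of $y$ on the $U_j$-cell of $x$, rounded down to a multiple of $1/J$. Use 0 if the cell received no sample.
- *Split.* For each possible value $z$ of $Z_j$, check whether the cell $\{Z_j=z\}$ received at least $T$ samples of each label. If so, run $\mathscr W$ on the first $T$ of each to get $g_z$. Otherwise set $g_z=0$. Define $U_{j+1}(x)=\big(Z_j(x),\,g_{Z_j(x)}(x)\big)$.

Output $R=\{Z_j\ge1-2\rho\}$ for a uniformly random $j\in[J]$. This is a branching program over at most $J(J+1)$ circuits produced by $\mathscr W$, so it has polynomial size.

*Calibration loses little.* Suppose a cell of weight $v$ receives $t$ samples. Its empirical mean has mean squared error at most $1/(t+1)$, and $\mathbb E[1/(t+1)]\le1/(Bv)$. Since $U_j$ has at most $2(J+1)$ cells,
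$$\mathbb E\|Z_j-\eta_{U_j}\|^2\le\frac2{J^2}+\frac{4(J+1)}B\le\frac1J .$$
As $Z_j$ is a function of $U_j$, the orthogonal projection of $\eta_{U_j}$ onto the functions of $Z_j$ is $\eta_{Z_j}$. Hence
$$\|Z_j-\eta_{U_j}\|^2=\|Z_j-\eta_{Z_j}\|^2+\big(\Psi(U_j)-\Psi(Z_j)\big).$$
Both terms on the right are nonnegative, so
$$\mathbb E\|Z_j-\eta_{Z_j}\|^2\le1/J,\qquad\mathbb E\big[\Psi(U_j)-\Psi(Z_j)\big]\le1/J. \tag{4}$$

*Splitting gains.* Consider a cell $E$ of $Z_j$ with weight $v$ and label mean $\eta$. Call it *active* if $\rho\le\eta\le1-\rho$ and $D_1(N\mid E)\ge\rho$. Call it *heavy* if $v\ge\rho/(2(J+1))$.

Let $g$ be the circuit used to split $E$. The split raises $\Psi$ by $v\operatorname{Var}(\eta_{U_{j+1}}\mid E)$. We have $\operatorname{Cov}(g,\eta_{U_{j+1}}\mid E)=\operatorname{Cov}(g,y\mid E)$ and $\operatorname{Var}(g\mid E)\le1/4$. By the Cauchy–Schwarz inequality, the gain is at least
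$$4v\operatorname{Cov}(g,y\mid E)^2=4v\,\eta^2(1-\eta)^2\big(D_1(g\mid E)-D_0(g\mid E)\big)^2 .$$

Suppose $E$ is heavy and active. Each label is expected to occur in $E$ at least $16T$ times. By a Chernoff bound, $\mathscr W$ is run with probability at least $1-2e^{-2}\ge1/2$. Conditioned on this, its input is an independent sample from a $\rho$-novel pair. Proposition 1, Jensen's inequality and $\eta(1-\eta)\ge\rho/2$ show that the expected gain is at least $v\rho^2\gamma^2/2$.

Let $\alpha_j$ be the total weight of the heavy active cells of $Z_j$. Telescoping and using (4),
$$\frac{\rho^2\gamma^2}2\sum_{j=1}^J\mathbb E\,\alpha_j\le\sum_{j=1}^J\mathbb E\big[\Psi(U_{j+1})-\Psi(Z_j)\big]\le2 .$$
For uniform $j$, this gives $\mathbb E\,\alpha_j\le\rho/2$. Cells that are not heavy have total weight at most $\rho/2$. So the active cells have expected total weight at most $\rho$.

*The two errors.* On $R$ we have $1-\eta_{Z_j}\le2\rho+|Z_j-\eta_{Z_j}|$. By (4),
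$$\mathbb E\,P(x\in R,\ y=0)\le2\rho+J^{-1/2}\le3\rho .$$
To bound $P(N\setminus R)$, divide the cells outside $R$ into three groups.

- Active cells have expected total weight at most $\rho$.
- Cells with $\eta>1-\rho$ satisfy $|Z_j-\eta_{Z_j}|>\rho$. By (4), their expected total weight is at most $1/(J\rho^2)\le\rho$.
- Every other cell $E$ has $\eta<\rho$ or $D_1(N\mid E)<\rho$. Since $y=1$ almost surely on $N$, we get $P(N\mid E)\le\rho$.

Thus $\mathbb E\,P(N\setminus R)\le3\rho$. Finally, $D_0(R)=2P(x\in R,\,y=0)$ and $D_1(N\setminus R)=2P(N\setminus R)$. ∎

**Proof of Theorem 2.** Apply Proposition 1 and Lemma 4 with $\rho=\varepsilon^2/12$. By Markov's inequality, each condition in Definition 1 fails with probability at most $6\rho/\varepsilon=\varepsilon/2$. The advice depends only on $\Phi$, the RL algorithm, $d$ and $\varepsilon$. ∎

**Proof of Corollary 1.** One direction is Theorem 2. For the other, Algorithm 1 calls the oracle only at the accuracies $\lambda/8$ and $\xi$, so two advice strings suffice. ∎

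## B Examples of Novelty Detection Oracles

As above, $P$ denotes the law of $(x,y)$ with $y$ a fair bit and $x\sim D_y$.

**Classes with Noisy Regression.** Under $P$, the function $\eta(x)=\mathbb E[y\mid x]$ depends only on $\phi(x)$ and equals 1 on $N$. Use regression to find $F$ with $\mathbb E(F-\eta)^2\le\alpha:=\varepsilon^3/32$, and let $R=\{F\ge1-\varepsilon/4\}$. Then
$$D_0(R)=2\,\mathbb E\big[\mathbf 1_R\,(1-\eta)\big]\le\frac\varepsilon2+2\sqrt\alpha\le\varepsilon,\qquad D_1(N\setminus R)\le\frac{32\alpha}{\varepsilon^2}=\varepsilon .$$
So Theorem 1 applies to every class that has an efficient regression algorithm.

**Polynomial Decoders.** Let each decoder be a tuple of $k$ polynomials of degree at most $r$ over $\mathbb F_2$, so that $S=2^k$. Let $\psi(x)$ be the vector of all monomials of degree at most $kr$. Its dimension $M$ is at most $(d+1)^{kr}$. We use the closure algorithm (Helmbold et al., 1992): flag $x$ if $\psi(x)$ is outside the linear span of the vectors of the reference samples.

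The indicator of $N$ is a function of the $k$ decoder bits, so it is linear in $\psi(x)$. It vanishes on the reference samples. Hence $N\subseteq R$.

Among any $n+1$ vectors, at most $M$ lie outside the span of the others. By symmetry, $\mathbb E\,D_0(R)\le M/(n+1)$. Taking $n=M/\varepsilon^2$ and applying Markov's inequality gives an $\mathcal{NDO}$. It is efficient when $k$ and $r$ are constants.

**Two Latent States.** In PAC learning with one-sided noise, points with $c(x)=1$ always receive label 1, where $c$ is the target concept. Points with $c(x)=0$ receive label 1 with a fixed unknown probability at most $1-\zeta$. The learner must approximate $c$ in time polynomial in $d$, $1/\varepsilon$ and $1/\zeta$.

**Proposition 2.** *Let $\mathcal S=\{0,1\}$. An efficient $\mathcal{NDO}$ for $\Phi$ exists if and only if both $\Phi$ and $\{1-\phi:\phi\in\Phi\}$ are efficiently learnable with one-sided noise.*

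*Proof.* Suppose the oracle exists. The laws of $x$ given the two labels form a $\Phi$-pair with $\{c=1\}\subseteq N$. For every $R$,
$$\Pr[x\in R,\ c=0]\le\Pr[x\in R,\ \text{label }0]/\zeta .$$
So the procedure and argument of Lemma 2(a), run at any accuracy $\alpha$, give expected error at most $4\alpha/\zeta$ against $c$. Take $\alpha=\zeta\varepsilon^2/4$ and apply Markov's inequality.

Conversely, let $\alpha=\varepsilon/8$, and run both learners on $P$ with $\zeta=1/2$ and accuracy $\alpha$. Take their outputs and the empty set as candidates. Estimate the mass of each candidate under $D_0$ and $D_1$ to within $\alpha$, with total failure probability at most $\alpha$. Among the candidates with estimated $D_0$-mass at most $3\alpha$, return the one with the largest estimated $D_1$-mass. The result $R$ has $D_0(R)\le4\alpha$, which suffices if no state is novel.

If one state is novel, then $D_0$ is the emission of the other state. So $P$ is a one-sided noise instance with target $N$ and noise rate at most $1/2$. Except with probability $\alpha$, one candidate has $D_0$-mass at most $2\alpha$ and $D_1$-mass at least $D_1(N)-2\alpha$. Hence $D_1(R)\ge D_1(N)-4\alpha$. Also $D_1(R\setminus N)\le D_0(R)\le4\alpha$. Together these give $D_1(N\setminus R)\le8\alpha=\varepsilon$. ∎

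## C Proof of the Separations

**Proof of Theorem 3, part 1.** Parities are polynomial decoders with $k=r=1$. Appendix B and Theorem 1 give an efficient algorithm for RL with resets.

For the hardness claims, we use the following standard fact. Suppose a predictor for a parity on $\mathbb F_2^d$ has error at most $1/(20d)$ on uniform inputs. Evaluate it at a uniform point and at that point's $d$ neighbors. With probability at least $9/10$ all answers are correct, and their differences reveal the parity. If the predictor is one of polynomially many, fresh LPN samples identify the correct candidate.

Noisy regression on LPN samples gives such a predictor by rounding. So does RL without resets on the horizon-one problem that shows $u$ and rewards a correct guess of its noisy label (Golowich et al., 2024b, Appendix F).

For reward-free exploration, let $w\in\mathbb F_2^{d-1}$ be the secret, and let both levels use the decoder $\phi(x)=\langle(w,1),x\rangle$. An LPN sample $z\in\mathbb F_2^d$ with noise bit $e$ is uniform on $\phi^{-1}(e)$. Let $x_1$ be uniform, and answer the query $(1,x_1,a)$, for $a\in\{0,1\}$, with
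$$x_2=x_1+z+(0,\dots,0,a),$$
where $z$ is a fresh sample.

This exactly simulates resets in a Block MDP with uniform emissions and transition $s_2=s_1+a+e$. A policy reaches $s_2=0$ with probability $\frac34-\frac12\Pr[a\ne\phi(x_1)]$. At accuracy $1/(40d)$, some policy in the returned list therefore predicts $\phi$ with error at most $1/(20d)$. This contradicts LPN. ∎

**Proof of Theorem 3, part 2.** In noiseless classification, the target is a constant, a hyperplane, or the complement of a hyperplane. So one of the following is consistent with the sample: a constant, the affine span of the positive examples, or the complement of the affine span of the negative examples. These hypotheses have descriptions of length $\mathrm{poly}(k)$. By a union bound, any consistent one is accurate after polynomially many samples.

Suppose that RL with resets were efficient. Theorem 2 would give an efficient $\mathcal{NDO}$ with advice. Let $D_0$ be uniform off the secret hyperplane, and let $D_1$ be the large-field LPN distribution. This is a $\Phi$-pair with $D_1(N)\ge1/2$. Moreover, $D_0$ is within total variation distance $1/p$ of uniform.

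Given challenge samples, run the oracle at accuracy $1/100$, with uniform points as the reference, to obtain $R$. Compute $R(x)-R(x')$ for a fresh challenge sample $x$ and a fresh uniform point $x'$. If the challenge is uniform, this statistic has mean 0. If it is an LPN challenge, the mean is at least
$$\frac12-\frac4{100}-\frac{2\,(n(1/100)+1)}p,$$
which exceeds $1/4$ for large $k$. This contradicts large-field LPN. ∎
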